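# Standard PCA Attains the Approximation Threshold of Regularized Rank-One Logistic PCA under ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, under the exponential time hypothesis (ETH), how well rank-one logistic PCA with a quadratic regularizer can be optimized in polynomial time. Quality is measured by the gain in regularized log-likelihood over the zero model. If the objective has condition number $\kappa$, an elementary argument gives approximation ratio $\kappa$. We prove that a rescaled standard PCA solution achieves ratio $\kappa\ln\kappa/(\kappa-1)$ on every binary matrix. We then prove that, for every fixed positive regularization, no polynomial time algorithm achieves a smaller constant unless ETH fails. This lower bound holds at every fixed rank. For an exponential family on the real line with the same objective, the threshold under ETH is $\kappa$ at every fixed rank. Finally, we show that the convex program of Guo and Schuurmans, proposed as an exact reformulation, is a relaxation whose worst-case gap for logistic PCA is exactly $\kappa$.**

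## I. Introduction

Principal component analysis (PCA) is a non-convex problem that can be solved exactly and quickly. Exponential family PCA [1] replaces its Gaussian likelihood by one suited to the data, and the Bernoulli case is known as logistic PCA [2], [3]. Guo and Schuurmans [4] proposed a convex program for the quadratically regularized problem and argued that it preserves the global solution. Their argument needs an eigenvalue gap that can fail. This leaves open how much of the optimum an efficient method can guarantee.

The general guarantees we know of grow linearly with the condition number $\kappa$. Khanna et al. [5] show that greedy rank-one updates recover a $1-e^{-1/\kappa}$ fraction of the optimal gain over the zero matrix. One step of the quadratic majorization used by de Leeuw [2] recovers a $1/\kappa$ fraction. On the negative side, NP-hardness is known for neighboring problems, such as weighted and $\ell_1$ rank-one approximation [6], [7]. These results do not locate an approximation threshold for the logistic likelihood.

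Here we locate that threshold at rank one. With regularization parameter $\beta>0$ one has $\kappa=1+1/(4\beta)$, and the threshold under ETH is

$$R=\frac{\kappa\ln\kappa}{\kappa-1}=(1+4\beta)\ln\Big(1+\frac1{4\beta}\Big).$$

Standard PCA attains it. For example, at $\beta=0.001$ the convex program can overestimate the optimal gain by a factor approaching $251$. The top singular value determines the gain to within $R\approx5.55$, and under ETH no polynomial time method has a better worst-case constant.

The lower bound passes through a gap problem about sparse vectors. Related problems include sparse PCA [8], the $2\to4$ norm [9], and subspace distortion [10]. We need the sparse vector to nearly attain the spectral norm, and we need control of the sparsity gap relative to the dimension, so we prove the required statement directly. We then combine instances at widely separated scales to obtain the exact constant with binary data.

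Section II sets up the problem. Section III proves the guarantee for PCA, and Section IV proves the matching lower bound. Section V treats real-valued data, the convex program, and growing rank. Section VI lists what remains open.

## II. Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $J$ for an all-ones matrix. The sum of the $k$ largest squared singular values of $Y$ is $S_k(Y)$. A vector is $K$-sparse if it has at most $K$ nonzero entries. In complexity statements, algorithms are deterministic and model parameters are fixed rationals. By the sparsification lemma [11], ETH implies that satisfiability of 3-CNF formulas with $N_0$ clauses cannot be decided in time $2^{o(N_0)}$.

### A. Logistic PCA

For $X\in\{0,1\}^{t\times n}$, problem (11) of [4] asks for a matrix $\Theta=ZW$ of rank at most $k$ that minimizes

$$\sum_{ij}\big(\ln(1+e^{\Theta_{ij}})-X_{ij}\Theta_{ij}\big)+\frac\beta2\|\Theta\|_F^2 .$$

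Here $\|\Theta\|_F=\|W\|_F$ because $Z^\top Z=I$. Put $Y=2X-J$, $T=\Theta/2$, $b=4\beta$ and $\varphi=\ln\cosh$. The improvement over $\Theta=0$ is the *gain*

$$g_Y(T)=\langle Y,T\rangle-\sum_{ij}\varphi(T_{ij})-\frac b2\|T\|_F^2. \tag{1}$$

For any real matrix $Y$, let $\mathrm{OPT}_k(Y)$ be the maximum of (1) over rank at most $k$. In this notation $\kappa=1+1/b$ and $R=(1+b)\ln(1+1/b)$. An algorithm has *ratio* $C$ if it returns a number between $\mathrm{OPT}_k/C$ and $\mathrm{OPT}_k$. Lower bounds for this task also apply to algorithms that return a matrix, since its gain can be evaluated.

Because $0\le\varphi(x)\le x^2/2$,

$$\frac{S_k(Y)}{2(1+b)}\le \mathrm{OPT}_k(Y)\le\frac{S_k(Y)}{2b}. \tag{2}$$

The rank-$k$ truncated SVD of $Y$, divided by $1+b$, has gain at least the left side. We call it the *PCA solution*.

### B. Three Elementary Facts

*Perturbation.* If $T$ has rank at most $k$ and $g_Y(T)\ge0$, then

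$$\|T\|_F\le 2\sqrt k\,\|Y\|/b,\qquad \|T\|_*\le 2k\|Y\|/b. \tag{3}$$

Hence

$$|\mathrm{OPT}_k(Y)-\mathrm{OPT}_k(Y')|\le \frac{2k}{b}\max(\|Y\|,\|Y'\|)\,\|Y-Y'\|. \tag{4}$$

*Averaging.* Suppose the rows of $Y$ are divided into groups of identical rows, and likewise the columns. Averaging $T$ over the groups preserves $\langle Y,T\rangle$ and does not increase the rank or the convex penalties. So some optimal $T$ is constant on each pair of groups. In particular, $\mathrm{OPT}_k(Y\otimes J_{p\times p})=p^2\,\mathrm{OPT}_k(Y)$.

*Small entries.* Fix $k$ and $b$, and consider a sequence of matrices with $\|Y\|\le\sigma$. Suppose that zeroing some rows and columns of an optimal $T$ leaves a matrix $T'$ with $\max_{ij}|T'_{ij}|=o(1)$ and $\langle Y,T-T'\rangle=o(\sigma^2)$. Since $\varphi(x)\sim x^2/2$ near zero,

$$\mathrm{OPT}_k(Y)\le \sigma\sqrt k\,\|T'\|_F-\frac{1+b-o(1)}2\|T'\|_F^2+o(\sigma^2)\le\frac{(k+o(1))\sigma^2}{2(1+b)}. \tag{5}$$

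### C. From Bounded Data to Binary Data

The next lemma, with (4), lets us construct examples with entries in $[-1,1]$.

**Lemma 1:** Given rational $\bar Y\in[-1,1]^{t\times n}$ and $\delta\in(0,1]$, one can compute an integer $p$ and a $\pm1$ matrix $Y$ with $\|Y-\bar Y\otimes J_{p\times p}\|\le\delta p$, in time polynomial in the input size and $1/\delta$.

*Proof:* Let $p$ be prime. For each entry $y$, choose $f:\mathbb Z_p\to\{\pm1\}$ that equals $1$ exactly on an interval and has mean within $2/p$ of $y$. Replace $y$ by the block $(f(ij))_{i,j\in\mathbb Z_p}$. The nonconstant Fourier coefficients of $f$ have absolute sum $O(\ln p)$. Each nontrivial character, evaluated at the products $ij$, gives a matrix of norm $\sqrt p$. The block is therefore within $O(\sqrt p\ln p)$ of $yJ$. The total error $O(tn\sqrt p\ln p)$ is at most $\delta p$ for a suitable prime of order $(tn/\delta)^3$. ∎

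## III. A Sharp Guarantee for PCA

For bounded data and rank one, the factor $1/b$ on the right of (2) can be replaced by a logarithm.

**Theorem 1:** For every $b>0$ and $Y\in[-1,1]^{t\times n}$,

$$\mathrm{OPT}_1(Y)\le\frac{\|Y\|^2}{2}\ln\Big(1+\frac1b\Big). \tag{6}$$

Consequently the rank-one PCA solution has gain at least $\mathrm{OPT}_1(Y)/R$.

*Proof:* Write $T=uv^\top$ with $\|v\|=1$. After changing signs of columns and then rows, we may assume $v\ge0$ and $Yv\ge0$. Define

$$\Phi(s)=\sum_j\varphi(sv_j)+\frac{bs^2}2,\qquad \chi(s)=\sum_jv_j^2\big(1-\tanh^2(sv_j)\big),\qquad \nu(s)=\frac1{b+\chi(s)}.$$

On $[0,\infty)$ the function $\chi$ decreases from $1$ to $0$, and $\nu=1/\Phi''$ increases. Maximizing over each $u_i$ gives

$$g_Y(T)\le\sum_i\Phi^*\big((Yv)_i\big),$$

where $\Phi^*$ is the Fenchel conjugate. For $\mu\ge0$,

$$2\Phi^*(\mu)=\nu(0)\mu^2+\int_0^\infty\big(\mu-\Phi'(s)\big)_+^2\,\nu'(s)\,ds. \tag{7}$$

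Indeed, both sides vanish at zero along with their first derivatives, and both have second derivative $2\nu(s)$ at $\mu=\Phi'(s)$.

Now define test vectors $w(s)$ by $w_j(s)=v_j(1-\tanh(sv_j))$. Since $(1-x)^2\le1-x^2$ on $[0,1]$, we have $\|w(s)\|^2\le\chi(s)$. Since $Y_{ij}\le1$,

$$(Yw(s))_i\ge (Yv)_i-\sum_jv_j\tanh(sv_j)\ge (Yv)_i-\Phi'(s).$$

It follows that

$$\sum_i\big((Yv)_i-\Phi'(s)\big)_+^2\le\|Yw(s)\|^2\le\|Y\|^2\chi(s).$$

Sum (7) over the rows and substitute $x=\chi(s)$. This gives

$$2g_Y(T)\le\|Y\|^2\Big(\frac1{1+b}+\int_0^1\frac{x\,dx}{(b+x)^2}\Big)=\|Y\|^2\ln\Big(1+\frac1b\Big).$$

Comparison with the left side of (2) gives the ratio. ∎

### A. Algorithm

In the original variables, let $Z$ be a top left singular vector of $Y=2X-J$, and set $W=2Z^\top Y/(1+4\beta)$. The same singular value computation supplies the upper bound (6). Finite precision costs an arbitrarily small amount in the ratio.

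## IV. A Matching Lower Bound

**Theorem 2:** Fix $b>0$, $k\ge1$ and $\varepsilon>0$. Unless ETH fails, no polynomial time algorithm approximates $\mathrm{OPT}_k$ on $\pm1$ matrices with ratio $R-\varepsilon$. Unconditionally, the constant in (6) is best possible for $\pm1$ matrices.

We build the reduction through four lemmas. They encode a formula first in product vectors and then in sparse vectors. The starting point is the quasilinear PCP theorem.

**Theorem 3 (Dinur [12]):** There are positive integers $a,\Delta,c$, a constant $\eta>0$, and a polynomial time reduction with the following properties. It maps a 3-CNF formula with $N_0$ clauses to a bipartite graph with $N=O(N_0\ln^cN_0)$ vertices and degree at most $\Delta$. Each edge carries a constraint on the labels of its endpoints, which come from $\{1,\dots,a\}$. If the formula is satisfiable, some labeling satisfies every constraint. Otherwise every labeling violates at least $\eta N$ constraints.

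The bipartite form follows from the usual one by subdividing each edge with a vertex that holds both labels.

Fix an integer $m$, the number of scales, and put

$$B_1=\lceil\ln N_0\rceil^{2c+2},\qquad B_{s+1}=B_s^{17}\quad(1\le s<m). \tag{8}$$

By taking disjoint copies, adding isolated vertices and halving $\eta$, we may assume that $N\ge N_0$ and that every $B_s$ divides $N$. Each $B_s$ tends to infinity and is polylogarithmic in $N$. All statements below concern sufficiently large $N_0$.

In Lemmas 2–5, $B$ is any one of the $B_s$, and

$$q=2N/B,\qquad d=aB,\qquad \zeta=B^{-7}.$$

### A. Product Vectors

We call the factors of $(\mathbb R^d)^{\otimes q}$ *sites*. A *product vector* is a tensor product of $q$ unit vectors. Encoding labelings as superpositions, checked by swap and collision tests, follows the approach of Aaronson et al. [13].

**Lemma 2:** One can construct rational symmetric operators $E_\omega$, each acting on two sites, such that the norms of those acting on any given site sum to at most $2/q$. Their sum $E$ has the following properties.

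1. If the formula is satisfiable, some product vector $\Psi$ has $\|E\Psi\|^2\le4/q$.
2. Otherwise, every product vector has $\Psi^\top E\Psi\ge B^{-3}$.

*Proof:* Divide the vertices into blocks of size $B$. Give each block two sites, each with a basis indexed by pairs (vertex of the block, label).

For each block, introduce the term $I-\mathrm{Swap}+C-I/B$ on its two sites. Here $C$ projects onto the pairs of basis vectors that name the same vertex. For each edge with left endpoint $v$ and right endpoint $v'$, introduce a term on the first site of the block of $v$ and the second site of the block of $v'$. This term projects onto the pairs $((v,x),(v',x'))$ that violate the constraint.

Divide all terms by $(\Delta+3)N$. The norms at a site then sum to at most $(3+\Delta B)/((\Delta+3)N)\le2/q$. In particular, $\sum_\omega\|E_\omega\|\le1$.

Given a satisfying labeling $x$, put the vector $B^{-1/2}\sum_v\mathbf e_{(v,x(v))}$ at both sites of each block. Then $\Psi^\top E_\omega\Psi=0$ for every term. Pairs of terms on disjoint sites therefore contribute zero to $\|E\Psi\|^2$. The other pairs contribute at most $(4/q)\sum_\omega\|E_\omega\|\le4/q$.

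For the second claim, let $\psi,\psi'$ be the unit vectors at the sites of a block. Define the distribution $\pi(v)=\sum_x\psi(v,x)^2$, and define $\pi'$ likewise. Their total variation distance is at most $\sqrt{1-\langle\psi,\psi'\rangle^2}$, so $\|\pi-\pi'\|^2\le2(1-\langle\psi,\psi'\rangle^2)$. With $\pi_0$ uniform, the block term before normalization has value

$$1-\langle\psi,\psi'\rangle^2+\langle\pi-\pi_0,\pi'-\pi_0\rangle\ \ge\ \tfrac12\|\pi-\pi_0\|^2+\tfrac12\|\pi'-\pi_0\|^2.$$

Call $v$ *bad* if $\min(\pi(v),\pi'(v))<1/(2B)$. Each bad vertex contributes at least $1/(8B^2)$ to the right side.

Give each left vertex its heaviest label at the first site, and each right vertex its heaviest label at the second. A violated edge with no bad endpoint contributes at least $1/(2aB)^2$. At least $\eta N$ edges are violated, and a bad vertex meets at most $\Delta$ of them. The normalized total is thus $\Omega(B^{-2})$, which exceeds $B^{-3}$. ∎

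### B. Sparse Vectors

We next choose coordinates in which a sufficiently sparse vector behaves, on most pairs of sites, like a mixture of product vectors.

A *density matrix* is a real positive semidefinite matrix of trace one. Write $H(\rho)$ for the Shannon entropy of its *diagonal*, in nats. The *reduced matrix* of a unit vector $y$ on a set of sites is the partial trace of $yy^\top$ over the other sites. We use the following standard facts [14].

- Taking a partial trace or a diagonal does not increase the trace norm.
- If an orthogonal projector $\Pi$ has $\operatorname{tr}(\Pi\rho)=1-\ell>0$, then
$$\big\|\rho-\Pi\rho\Pi/(1-\ell)\big\|_*\le2\sqrt\ell. \tag{9}$$
- Distributions on $F$ points at total variation distance at most $\tau$ have entropies within $\tau\ln F+2\sqrt\tau$.

The next lemma uses the average entropy in a random basis, whose complex analogue was studied in [15].

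**Lemma 3:** In time $2^{\mathrm{poly}(B)}$ one can find $F\le\mathrm{poly}(B)$, a rational $F\times d$ matrix $V$ with $V^\top V=I$, and a rational $h\in[0,\ln F]$, such that every density matrix $\rho$ on $\mathbb R^d$ satisfies

$$H(V\rho V^\top)\ge h-\zeta+\tfrac14\big(1-\lambda_{\max}(\rho)\big). \tag{10}$$

Moreover, $H(V\rho V^\top)\le h+\zeta$ when $\rho$ has rank one.

*Proof:* Let $f(\rho)=\mathbb E\,H(O\rho O^\top)$ for a uniformly random orthogonal matrix $O$. This is a symmetric concave function of the eigenvalues of $\rho$. Let $f_0$ be its value at rank one.

Let $\xi=g^\top\rho g$ for a standard Gaussian vector $g$. Separating the length and direction of $g$ shows that $f(\rho)+\mathbb E[\xi\ln\xi]$ does not depend on $\rho$. For the spectra $(1,0,\dots)$ and $(\frac12,\frac12,0,\dots)$, this expectation equals $2-\gamma_E-\ln2$ and $1-\gamma_E$ respectively, where $\gamma_E$ is Euler's constant. The second spectrum therefore has $f=f_0+1-\ln2>f_0+\frac14$.

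Put $\delta=1-\lambda_{\max}(\rho)$. The spectrum of $\rho$ is majorized by $(1-\delta,\delta,0,\dots)$ if $\delta\le\frac12$, and by $(\frac12,\frac12,0,\dots)$ otherwise. Concavity gives $f(\rho)\ge f_0+\delta/4$ in both cases.

Stack $r$ independent copies $O_1,\dots,O_r$ and divide by $\sqrt r$, where $r$ is a perfect square. The resulting $V$ has $F=rd$ rows, and

$$H(V\rho V^\top)=\ln r+\frac1r\sum_iH(O_i\rho O_i^\top).$$

Each summand lies in $[0,\ln d]$. By entropy continuity, it changes by at most $\zeta/100$ when $O_i$ and $\rho$ move by a suitable inverse polynomial in $B$. The density matrices have a net of that accuracy and of size $2^{\mathrm{poly}(B)}$. Hoeffding's inequality and a union bound show that, for some $r=\mathrm{poly}(B)$, there is a choice for which the average is within $\zeta/4$ of $f$ everywhere.

Each $O_i$ can be approximated by a rational orthogonal matrix of polynomial bit length: write it as a product of at most $d$ reflections and round their normals. Take $h$ slightly below $\ln r+f_0$. Both conclusions then hold with slack $\zeta/2$. Exhaustive search, with numerical checks on the net, finds suitable $V$ and $h$ in time $2^{\mathrm{poly}(B)}$. ∎

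We now work in $(\mathbb R^F)^{\otimes q}$. Replace each term $E_\omega$ by $(V\otimes V)E_\omega(V\otimes V)^\top$ on the same two sites, extended by the identity elsewhere. Let $\tilde E$ be the sum. Let $L$ be the average over sites of the one-site projector $I-VV^\top$. Define

$$Q=\tfrac12(L+\tilde E^2),\qquad\text{so that}\quad 0\preceq Q\preceq I.$$

The proof of the next lemma conditions on coordinates to obtain product vectors, an idea used by Brandão and Harrow [16].

**Lemma 4:** If the formula is unsatisfiable, every $\exp(q(h+4\zeta))$-sparse unit vector $y$ has $y^\top Qy\ge B^{-32}$.

*Proof:* For a density matrix $\rho$ on $\mathbb R^F$, define

$$\ell(\rho)=1-\operatorname{tr}(V^\top\rho V),\qquad \delta(\rho)=1-\lambda_{\max}(V^\top\rho V).$$

We first claim that

$$H(\rho)\ge h-\zeta+\tfrac14\delta(\rho)-2\ell(\rho)^{1/4}\ln F. \tag{11}$$

If $\ell=1$, the right side is negative. Otherwise apply (10) to $\rho'=V^\top\rho V/(1-\ell)$, which has $1-\lambda_{\max}(\rho')\ge\delta(\rho)-\ell$. By (9), the entropies $H(\rho)$ and $H(V\rho'V^\top)$ differ by at most $\sqrt\ell\ln F+2\ell^{1/4}$. Since $F$ is large, (11) follows.

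Suppose that $y^\top Qy<B^{-32}$. Sample $z\in\{1,\dots,F\}^q$ with probability $y(z)^2$. Let $y^{(i)}$ be the normalized slice of $y$ obtained by fixing $z_1,\dots,z_{i-1}$, and let $\rho_i$ be its reduced matrix at site $i$. The diagonal of $\rho_i$ is the conditional law of $z_i$. The chain rule and sparsity give

$$\sum_i\mathbb E\,H(\rho_i)\le q(h+4\zeta).$$

Also, $\mathbb E\rho_i$ is the reduced matrix of $y$ at site $i$. Hence the average of $\mathbb E\,\ell(\rho_i)$ is $y^\top Ly<2B^{-32}$. Put $\delta_i=\mathbb E\,\delta(\rho_i)$. By (11), Jensen's inequality and $\ln F=O(\ln B)$,

$$\frac1q\sum_i\delta_i\le20\zeta+O(B^{-8}\ln B)\le21\zeta. \tag{12}$$

Let $\psi_i$ be a top unit eigenvector of $V^\top\rho_iV$, and let $\Pi_i$ project onto $V\psi_i$. These depend only on $z_1,\dots,z_{i-1}$, and $\operatorname{tr}(\Pi_i\rho_i)=1-\delta(\rho_i)$.

For $i<j$, let $\rho_{ij}$ and $\rho_j'$ be the reduced matrices of $y^{(i)}$ on $\{i,j\}$ and $\{j\}$. By (9), the density matrix of $y^{(i)}$ is within $2\sqrt{\delta(\rho_i)}$ in trace norm of one having $\Pi_i$ as a tensor factor. (This is trivial if $\delta(\rho_i)=1$.) Taking partial traces onto $\{i,j\}$ and onto $\{j\}$ gives

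$$\|\rho_{ij}-\Pi_i\otimes\rho_j'\|_*\le4\sqrt{\delta(\rho_i)}.$$

Furthermore, $\rho'_j=\mathbb E[\rho_j\mid z_1,\dots,z_{i-1}]$ and $\|\rho_j-\Pi_j\|_*\le2\sqrt{\delta(\rho_j)}$. Therefore

$$\big\|\mathbb E\rho_{ij}-\mathbb E[\Pi_i\otimes\Pi_j]\big\|_*\le4\sqrt{\delta_i}+2\sqrt{\delta_j}.$$

Here $\mathbb E\rho_{ij}$ is the reduced matrix of $y$ on $\{i,j\}$. Sum over the terms of $\tilde E$, and apply Lemma 2 to the random product vector $\Psi=\bigotimes_i\psi_i$. With (12), this yields

$$y^\top\tilde Ey\ge\mathbb E[\Psi^\top E\Psi]-\frac8q\sum_i\sqrt{\delta_i}\ge B^{-3}-8\sqrt{21\zeta}\ge\tfrac12B^{-3}.$$

Then $y^\top Qy\ge\frac12(y^\top\tilde Ey)^2\ge B^{-6}/8$, a contradiction. ∎

Powering turns this small gap into an almost complete one.

**Lemma 5:** Put $M=\exp(N/B^8)$. In time $\exp(O(N/\sqrt B))$ one can construct a rational symmetric matrix $G$ with $\|G\|\le1$, and a power of two $K\ge M$. Both $K$ and the order of $G$ are at most $\exp(N/\sqrt B)$, and the following hold.

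1. If the formula is satisfiable, some $(K/M)$-sparse unit vector $x$ has $x^\top Gx\ge1-o(1)$.
2. Otherwise, every $K$-sparse vector $y$ has $\|Gy\|\le e^{-B/2}\|y\|$.

*Proof:* Take $G=(I-Q)^D$ with $D=B^{33}$. Choose a power of two $K$ between $\exp(q(h+3\zeta))$ and four times that number. Since $q\zeta=2N/B^8$, we have $K\ge M$. The size and time bounds follow from $q\ln F=O(N\ln B/B)$ and the fact that $B$ is polylogarithmic in $N$.

Suppose the formula is unsatisfiable. Each term of $Q$ acts on at most four sites, so applying $I-Q$ multiplies the support size by at most $(qF)^4$. Since $D\ln(qF)=o(q\zeta)$, Lemma 4 applies to each of the first $D$ iterates of a $K$-sparse vector. As $(I-Q)^2\preceq I-Q$, each step multiplies the squared norm by at most $1-B^{-32}$. This proves the second claim.

Suppose the formula is satisfiable. Let $x_0=V^{\otimes q}\Psi$, with $\Psi$ from Lemma 2. Then $Lx_0=0$ and $\tilde Ex_0=V^{\otimes q}E\Psi$, so $x_0^\top Qx_0\le2/q$. Hence $x_0^\top Gx_0\ge1-2D/q=1-o(1)$.

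Sample $z$ with probability $x_0(z)^2$. The variable $-\ln x_0(z)^2$ is a sum of $q$ independent variables. Each has mean at most $h+\zeta$, and second moment at most $F$ because $p\ln^2p\le1$ on $[0,1]$. By Chebyshev's inequality, the sum exceeds $q(h+2\zeta)$ with probability at most $F/(q\zeta^2)=o(1)$. Delete those coordinates and renormalize. The resulting $x$ is within $o(1)$ of $x_0$, and its support has size at most $\exp(q(h+2\zeta))\le K/M$. ∎

### C. Combining the Scales

We place instances from Lemma 5 on the diagonal of a block matrix. A rank-one fit to all of them must also put entries in the off-diagonal blocks, where the data are zero. We choose the block shapes so that, in the satisfiable case, the blocks above the diagonal are concentrated enough to have negligible $\varphi$-cost.

*Proof of Theorem 2:* Apply Lemma 5 with each $B_s$. This gives $G_s$, $K_s$ and $M_s$, with $G_s$ of order $n_s$. For $s<j$, (8) gives

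$$\frac{n_jK_j}{M_s}\le\exp\big(2NB_s^{-8.5}-NB_s^{-8}\big)=o(1). \tag{13}$$

Define integers $\sigma=\max_sK_s$, $r_s=\sigma/K_s$ and $c_s=\sigma K_s$. Let $\bar Y$ be the direct sum of $k$ copies of

$$\bigoplus_{s=1}^m G_s\otimes J_{r_s\times c_s}. \tag{14}$$

Its entries lie in $[-1,1]$, and $\|\bar Y\|\le\sigma$ because $r_sc_s=\sigma^2$. It can be constructed in time $\exp(O(N/\sqrt{B_1}))=2^{o(N_0)}$.

*Satisfiable case.* Let $x_s$ be the sparse vectors from Lemma 5. Form the unit vectors $u_s=x_s\otimes\mathbf 1_{r_s}/\sqrt{r_s}$ and $v_s=x_s\otimes\mathbf 1_{c_s}/\sqrt{c_s}$. On one copy of (14), take the rank-one matrix with blocks

$$T^{(s,j)}=\frac{\sigma\gamma_s}{\sqrt m}\,u_sv_j^\top,\qquad \gamma_s=\frac{\sqrt m}{s+bm}.$$

For $j>s$, use $\varphi(x)\le|x|$. By (13), the $\varphi$-cost of the block is at most a constant times

$$\sigma\|u_s\|_1\|v_j\|_1\le\sigma\sqrt{r_sK_s/M_s}\,\sqrt{n_jc_j}=\sigma^2\sqrt{n_jK_j/M_s}=o(\sigma^2).$$

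For $j\le s$, use $\varphi(x)\le x^2/2$, which bounds the cost by $\sigma^2\gamma_s^2/(2m)$. The gain on one copy is therefore at least

$$\sigma^2\sum_{s=1}^m\Big(\frac{\gamma_s}{\sqrt m}-\Big(\frac sm+b\Big)\frac{\gamma_s^2}2\Big)-o(\sigma^2).$$

Taking the direct sum over the $k$ copies gives

$$\mathrm{OPT}_k(\bar Y)\ge\frac{k\sigma^2}2\Big(\sum_{s=1}^m\frac1{s+bm}-o(1)\Big). \tag{15}$$

*Unsatisfiable case.* At scale $s$, rows come in groups of $r_s$ identical copies, and columns in groups of $c_s$. Take an optimal $T$ that is constant on each pair of groups. Call a row group at scale $s$ *heavy* if the squared Frobenius norm of $T$ on it exceeds $\|T\|_F^2/K_s$.

Each diagonal block at scale $s$ has fewer than $K_s$ heavy groups. By Lemma 5 and the symmetry of $G_s$, the heavy rows of $\bar Y$ form a matrix of norm $o(\sigma)$. Let $T'$ be $T$ with those rows zeroed. Then (3) gives $\langle\bar Y,T-T'\rangle=o(\sigma^2)$.

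An entry of $T'$ with row scale $s$ and column scale $j$ is repeated $r_sc_j$ times in its row group. By (3), its square is at most

$$\frac{\|T\|_F^2}{K_sr_sc_j}=\frac{\|T\|_F^2}{\sigma^2K_j}\le\frac{4k}{b^2K_j}=o(1).$$

So (5) applies, and

$$\mathrm{OPT}_k(\bar Y)\le\frac{(k+o(1))\sigma^2}{2(1+b)}. \tag{16}$$

*Binary data.* Apply Lemma 1 with $\delta=1$. Since $\sigma\to\infty$, (4) shows that the resulting $\pm1$ matrix $Y$ satisfies (15) or (16), with $p\sigma$ in place of $\sigma$. The construction still takes time $2^{o(N_0)}$.

The sum in (15) tends to $\ln(1+1/b)$ as $m\to\infty$. Choose a constant $m$ for which $(1+b)$ times this sum exceeds $R-\varepsilon$. A polynomial time algorithm with ratio $R-\varepsilon$ would then decide satisfiability in time $2^{o(N_0)}$, contradicting ETH.

Finally, take $k=1$ and satisfiable formulas of increasing size. Then $\|Y\|\le(1+o(1))p\sigma$, so (15), with $m$ arbitrarily large, shows that the constant in (6) cannot be reduced. ∎

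## V. Extensions and Examples

### A. Real-Valued Data

Theorem 1 depends on the data being bounded. Consider the exponential family whose base measure is the equal mixture of $\mathcal N(-1,\alpha)$ and $\mathcal N(1,\alpha)$. Its log normalizer is $\varphi(\theta)+\alpha\theta^2/2$. The regularized gain is again (1), now with $T=\Theta$, $b=\alpha+\beta$, and an arbitrary real data matrix $Y$.

**Theorem 4:** Fix $\alpha,\beta>0$ and $k\ge1$. For this family the PCA solution has ratio $\kappa=1+1/b$. Unless ETH fails, no polynomial time algorithm has ratio $\kappa-\varepsilon$ on rational inputs, for any fixed $\varepsilon>0$.

*Proof:* The guarantee is (2). For the lower bound, take $G,K,M$ from Lemma 5 with $B=B_1$. Let $\sigma$ be an integer within a factor two of $K/\sqrt M$, and let $Y$ be the direct sum of $k$ copies of $\sigma G$.

In the satisfiable case, use $(\sigma/b)xx^\top$ on each copy. Its $\varphi$-cost is at most $\sigma K/(bM)=o(\sigma^2)$. Thus $\mathrm{OPT}_k(Y)\ge(k-o(1))\sigma^2/(2b)$.

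In the unsatisfiable case, write an optimal $T$ as $U_1\Sigma U_2^\top$, where $U_1$ and $U_2$ have $k$ orthonormal columns. In each $U_i$, fewer than $K$ rows have squared norm above $k/K$. Zero the corresponding rows and columns of $T$. By Lemma 5 and (3), this changes $\langle Y,T\rangle$ by $o(\sigma^2)$. The remaining entries have magnitude at most $k\|T\|/K=O(M^{-1/2})$. Hence (5) applies, and the ratio between the two cases is at least $\kappa-o(1)$. ∎

### B. The Convex Program

Return to the Bernoulli model. Subtract the value of program (12) of [4] from the loss at $\Theta=0$, and substitute $P=2U-J$ for its dual variable $U$. The result is

$$\mathrm{REL}_k(Y)=\min_{P\in[-1,1]^{t\times n}}\ \sum_{ij}\varphi^*(P_{ij})+\frac{S_k(Y-P)}{2b}. \tag{17}$$

Fenchel's inequality gives $\mathrm{REL}_k\ge\mathrm{OPT}_k$, and Theorem 1 of [4] asserts equality. Lemma 5 of that paper treats an inner minimizer at the optimal $U$ as part of a saddle point. This step can fail when the $k$th and $(k+1)$st eigenvalues of $(X-U)(X-U)^\top$ coincide.

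**Theorem 5:** For every $b>0$ and $k\ge1$, the supremum of $\mathrm{REL}_k(Y)/\mathrm{OPT}_k(Y)$ over $\pm1$ matrices is $\kappa$.

*Proof:* Taking $P=0$ and using (2) gives the upper bound.

For the lower bound, apply Lemma 1 to $\bar Y=I_r/r$ with $\delta=r^{-2}$, and let $r\to\infty$. Put $\sigma=p/r$. By (3), an optimal matrix for $\bar Y$ has entries $o(1)$. Then (5) and (4) give

$$\mathrm{OPT}_k(Y)\le\frac{(k+o(1))\sigma^2}{2(1+b)}.$$

Now consider (17). Since $\varphi^*(x)\ge x^2/2$, any $P$ with $\|P\|_F^2\ge k\sigma^2/b$ has value at least $k\sigma^2/(2b)$. The matrix $Y$ has $r$ singular values of size at least $(1-1/r)\sigma$. So every other $P$ satisfies

$$\sqrt{S_k(Y-P)}\ge\sqrt{k/r}\,\big(\sqrt{S_r(Y)}-\|P\|_F\big)\ge(1-o(1))\sigma\sqrt k .$$

Thus $\mathrm{REL}_k(Y)\ge(k-o(1))\sigma^2/(2b)$. ∎

### C. Growing Rank

Inequality (6) has no analogue in terms of $S_k$ that improves on (2) uniformly over all ranks. Take the $\pm1$ matrix $Y=(2I_3-J)^{\otimes r}$ and $k=2^r$. Then $S_k(Y)=8^r$, and the rank-$k$ truncation is $T_0=(2I_3-\frac23J)^{\otimes r}$. Since $\varphi(x)\le|x|^{3/2}$, the $\varphi$-cost of $T_0/b$ is at most

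$$b^{-3/2}\big(3(4/3)^{3/2}+6(2/3)^{3/2}\big)^r\le b^{-3/2}(7.9)^r=o(8^r).$$

Hence $\mathrm{OPT}_k(Y)=(1-o(1))S_k(Y)/(2b)$.

## VI. Conclusion

Under ETH, the polynomial time approximation threshold for the gain of regularized rank-one logistic PCA is $\kappa\ln\kappa/(\kappa-1)$, and one singular vector computation attains it. For the Gaussian mixture family the threshold is $\kappa$ at every fixed rank. For binary data and fixed rank $k\ge2$, our results place the threshold between these two values but do not determine it. It also remains open whether ETH can be replaced by $\mathrm P\ne\mathrm{NP}$.
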